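\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\lft}{left}
\DeclareMathOperator{\rgt}{right}
\DeclareMathOperator{\slot}{slot}

\begin{document}
\title{Sparse Matrix Multiplication over Fields in the Supported MPC Model: $O(d^{0.512})$ Rounds, and a $\sqrt d$ Barrier for Partition Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sparse Matrix Multiplication in the Supported MPC Model}
\institute{}
\maketitle

\begin{abstract}
We study the multiplication of $n\times n$ matrices with at most $d$ nonzero entries in each row and column, when at most $d$ entries in each row and column of the product are requested. There are $n$ processors with $O(d)$ memory each, and the three sparsity patterns are known in advance. Joshi, Deshmukh, Chhabra and Gupta solved this problem in $O(d^{0.9})$ MPC rounds. We obtain three results.
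\begin{enumerate}
\item Over every field, $O(d^{0.512})$ rounds suffice, for all $n\ge d$.
\item Over a field with matrix multiplication exponent $\omega$, $O(d^{2/(6-\omega)+\varepsilon})$ rounds suffice for every $\varepsilon>0$. This is $O(d^{1/2+\varepsilon})$ if $\omega=2$.
\item Algorithms that partition the products into sets of size bounded in terms of $d$, and evaluate these sets separately, need $\Omega(\sqrt d)$ rounds on some patterns. This class contains both the earlier algorithm and ours.
\end{enumerate}
Thus the best exponent of such algorithms over a field lies between $0.5$ and $0.512$, and it equals $1/2$ if $\omega=2$.
\end{abstract}

\section{Introduction}

Let $A$ and $B$ be $n\times n$ matrices that are \emph{$d$-sparse}, meaning that no row or column has more than $d$ nonzero entries. We want a $d$-sparse set of entries of $C=AB$. The problem was introduced for the low-bandwidth model by Gupta et al.~\cite{GHKSS22}. In that model a processor sends one word per round and has unlimited memory. The round complexity over fields went from the trivial $O(d^2)$ to $O(d^{1.907})$~\cite{GHKSS22}, then $O(d^{1.832})$~\cite{GKSSV25}, and recently $O(d^{3/2})$~\cite{GSV26}.

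Joshi et al.~\cite{JDCG25} considered the Massively Parallel Computation (MPC) model, with just enough memory to store the input and the output. Here the trivial bound is $O(d)$ rounds, and they obtained $O(d^{0.9})$. An MPC round carries $d$ words per processor, so the communication volume of~\cite{GSV26} corresponds to $\sqrt d$ rounds. However, a processor in that algorithm keeps $d^{3/2}$ partial sums, and an MPC processor has room for only $O(d)$. We show that over fields this memory restriction can be met at a very small price in the exponent.

\subsection{MPC Model}

The MPC model~\cite{KSV10} consists of processors that are pairwise connected and work in synchronous rounds. We use $n$ processors. Each stores $O(d)$ words, and sends and receives $O(d)$ words in a round. A word holds an element of the underlying field or semiring. Only rounds are counted, and local computation is free.

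\subsection{Setup}

An instance has three $d$-sparse \emph{patterns}: the positions where $A$ may be nonzero, those where $B$ may be nonzero, and the requested positions of $C$. By an \emph{entry} we always mean one at such a position. We regard row indices $i$, middle indices $j$ and column indices $k$ as three disjoint sets of size $n\ge d$. A \emph{term} is a triple $(i,j,k)$ such that $a_{ij}$, $b_{jk}$ and $c_{ik}$ are all entries, and the term \emph{uses} these three entries. To \emph{process} it is to add $a_{ij}b_{jk}$ to $c_{ik}$. An entry is used by at most $d$ terms, so there are at most $nd^2$ terms. Every processor owns $O(d)$ entries of each matrix.

We work in the \emph{supported} setting of~\cite{GHKSS22,GKSSV25,GSV26}. The patterns are known in advance, and only the values arrive at run time. Each processor runs a read-only program derived from the patterns, which is not charged to its memory. The algorithm of~\cite{JDCG25} also needs the patterns, because it is built on a decomposition from~\cite{GHKSS22} that is computed from them.

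We assume that $d$ exceeds a suitable constant. The symbols $\tO$ and $\tOm$ hide powers of $\log d$. No hidden factor depends on $n$.

\subsection{Our Results}

\paragraph{Upper bounds:}
Over every field we give a deterministic algorithm with $O(d^{0.512})$ rounds in the supported setting (Theorem~\ref{thm:main}). It uses the recent bounds on square and rectangular matrix multiplication~\cite{OpenAI26,ABZ26}. A simpler version needs only the square exponent $\omega$ and takes $O(d^{2/(6-\omega)+\varepsilon})$ rounds (Theorem~\ref{thm:omega}). With schoolbook multiplication, the same version takes $O(d^{2/3+\varepsilon})$ rounds over every semiring.

These algorithms save communication at the expense of arithmetic. A processor may perform up to $O(d^3)$ operations in a round.

\paragraph{Lower bound:}
Call an algorithm a \emph{partition algorithm} if it has the following form, for some function $g$. It partitions the terms into sets of at most $g(d)$ terms. Each set is evaluated separately, by any method, and a set that uses $e$ entries is given $\Omega(e/d)$ processor-rounds of its own. This is the number needed just to bring $e$ entries into memories of size $O(d)$. The trivial algorithm, the algorithm of~\cite{JDCG25} and our algorithms all have this form.

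We show that partition algorithms need $\Omega(\sqrt d)$ rounds on some patterns (Theorem~\ref{thm:lower}). Our exponent is therefore within $0.012$ of the best possible in this class, and the gap closes if $\omega=2$. We do not prove a lower bound for unrestricted algorithms.

\subsection{High-level Idea of Our Technique}

A fast matrix multiplication algorithm adds submatrices before multiplying them. This normally destroys sparsity, since the submatrices have their entries in different places. We instead pack each sparse submatrix into a short vector, so that one coordinate holds unrelated entries in different submatrices. We also replace the product of two submatrices by a bilinear map tailored to the pattern. Packing could create many false products. We place the entries according to a progression-free set, so that every false product meets an empty coordinate. A sparse instance of moderate size then needs about as much communication as a dense one with the same number of entries.

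It remains to find such instances inside a pattern that may be arbitrarily large. We look at pairs of middle indices that contribute to the same requested entries. If these pairs typically have few common neighbours, we find an instance of a long rectangular shape, for which fast multiplication is almost lossless. Otherwise we find a square instance with unusually many terms.

Several ingredients come from earlier work. Removing dense pieces until the rest can be finished directly is the strategy of~\cite{GHKSS22,JDCG25}. Grouping requested entries inside $d\times d$ rectangles, and the routing in Lemma~\ref{lem:route}, follow~\cite{GSV26}. Giving each product of a bilinear algorithm to one processor is standard; see~\cite{CKKLPS19}. Our labels are the construction of Ruzsa and Szemer\'edi~\cite{RS78}. Isolating individual products inside a matrix product goes back to Strassen~\cite{Str87}, and Coppersmith and Winograd~\cite{CW90} used progression-free sets to remove unwanted products. The lower bound uses finite quotients of buildings, in the spirit of Lubotzky and Meshulam~\cite{LM07}.

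\section{Multiplication of Sparse Blocks}

Let $p\le q$ be positive integers with $pq\le d$. A set of terms is a \emph{$(p,q)$-block} if it uses
\begin{enumerate}[(i)]
\item at most $dpq$ entries of $A$ and at most $dpq$ entries of $B$,
\item at most $dp^2$ entries of $C$, and
\item for each middle index $j$, at most $dp/q$ entries $a_{ij}$ and at most $dp/q$ entries $b_{jk}$.
\end{enumerate}
Condition (iii) is automatic when $p=q$. A block need not contain any dense submatrix.

Let $R(p,q)$ be the bilinear rank, over our field $\F$, of multiplying a $p\times q$ matrix by a $q\times p$ matrix. Note that $R(p,q)\ge pq$. We show that a $(p,q)$-block costs $d^{o(1)}R(p,q)$ processor-rounds. We begin with a routing lemma and a sampling lemma.

\begin{lemma}\label{lem:route}
Suppose that each processor needs $O(d)$ input entries and that each entry is needed by at most $d$ processors. Then the entries can be delivered in two rounds. Likewise, if each processor holds $O(d)$ partial sums and each entry of $C$ has at most $d$ of them, they can be added to their entries in two rounds.
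\end{lemma}
\begin{proof}
Give each needed entry a weight equal to its number of recipients. The weights are at most $d$ and sum to $O(nd)$. Assign the entries one at a time to the relay processor of least current weight. Every relay ends with weight $O(d)$. In the first round the owners send each entry to its relay, and in the second the relays send out the copies. For partial sums, reverse the two rounds and let the relays add.\qed
\end{proof}

\begin{lemma}\label{lem:sample}
Consider a bipartite graph with $e\le d^3$ edges, left degrees at most $\Delta_1$ and right degrees at most $\Delta_2$. Independently keep each left vertex with probability $\alpha$ and each right vertex with probability $\beta$. With probability at least $1-d^{-10}$, the number of edges with both ends kept is
\[
\tO(\alpha\beta e+\beta\Delta_1+\alpha\Delta_2+1).
\]
\end{lemma}
\begin{proof}
By the Chernoff bound, a sum of independent variables in $[0,w]$ with mean $\mu$ exceeds $6\mu+20w\log_2 d$ with probability at most $d^{-20}$. Sample the left side first. Then $O(\alpha e+\Delta_1\log d)$ edges remain, and every right degree is $O(\alpha\Delta_2+\log d)$. Now sample the right side and apply the same bound to the sum of these degrees. We have used the Chernoff bound at most $d^3+2$ times.\qed
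\end{proof}

\subsection{Packing a Block}

By Behrend's theorem~\cite{Beh46}, the set $[m]=\{1,\dots,m\}$ has a subset $S_m$ of size $m\,2^{-O(\sqrt{\log m})}$ with no nontrivial three-term arithmetic progression. We call the elements of $\Lambda_m=[m]\times S_m$ \emph{labels}. For $m\le d$ we have $m^2d^{-o(1)}\le|\Lambda_m|\le m^2$. For $\lambda=(x,s)$ put
\[
\pos(\lambda)=x,\qquad \lft(\lambda)=x+s,\qquad \rgt(\lambda)=x+2s .
\]
These three numbers lie in $[3m]$, and any two of them determine $\lambda$.

\begin{lemma}\label{lem:label}
If $\lft(\lambda')=\lft(\lambda)$, $\rgt(\lambda'')=\rgt(\lambda)$ and $\pos(\lambda')=\pos(\lambda'')$, then $\lambda=\lambda'=\lambda''$.
\end{lemma}
\begin{proof}
Write $\lambda=(x,s)$, $\lambda'=(x',s')$ and $\lambda''=(x',s'')$. Then $s'-s=x-x'=2(s''-s)$, so $s+s'=2s''$. This forces $s=s'=s''$, and hence $x=x'$.\qed
\end{proof}

Fix a $(p,q)$-block. Give each row index and each column index a label from $\Lambda_p$, and each middle index a label from $\Lambda_q$, independently and uniformly at random. By Lemma~\ref{lem:sample}, the number of used entries of $A$ with a given pair of labels is at most
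\[
d^{o(1)}\Bigl(\frac{dpq}{p^2q^2}+\frac{d}{q^2}+\frac{dp/q}{p^2}+1\Bigr)=\frac{d^{1+o(1)}}{pq},
\]
except with probability $d^{-10}$. Here we used $p\le q$ and $pq\le d$. The same bound holds for $B$. For $C$ the bound is
\[
d^{o(1)}\Bigl(\frac{dp^2}{p^4}+\frac{2d}{p^2}+1\Bigr)=\frac{d^{1+o(1)}}{p^2}.
\]
Each matrix has at most $d^2$ pairs of labels, so some labelling satisfies all these bounds. Fix one, and write $\pos(i)$ for the position of the label of $i$, and so on. In each matrix, give serial numbers $\nu=1,2,\dots$ to the used entries that have the same pair of labels. Each used entry now receives a \emph{cell} and a \emph{slot}:
\[
\begin{array}{c|c|c}
\text{entry}&\text{cell}&\text{slot}\\\hline
a_{ij}&\ (\pos(i),\pos(j))\ &\ (\lft(i),\rgt(j),\nu)\\
b_{jk}&(\pos(j),\pos(k))&\ (\lft(j),\rgt(k),\nu)\\
c_{ik}&(\pos(i),\pos(k))&\ (\rgt(i),\lft(k),\nu)
\end{array}
\]
A cell and a slot determine both labels and the serial number. Hence no two entries of the same matrix share both their cell and their slot.

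The number of slots is at most $9pq\cdot d^{1+o(1)}/(pq)$ for $A$ and for $B$, and at most $9p^2\cdot d^{1+o(1)}/p^2$ for $C$. So the slots of each matrix can be divided into $d^{o(1)}$ groups of size at most $d$. Classify the terms by the three groups that they use. This divides the block into $d^{o(1)}$ \emph{packed blocks}, each with at most $d$ slots per matrix.

Let $T$ be a packed block. For $x,z\in[p]$ and $y\in[q]$, define vectors $U^{xy},V^{yz}\in\F^d$ whose coordinates are slots. The coordinate $U^{xy}[\sigma]$ is the entry of $A$ used by $T$ that has cell $(x,y)$ and slot $\sigma$. If there is no such entry, the coordinate is \emph{empty} and has value zero. Define $V^{yz}$ from $B$ in the same way. Finally, define a bilinear map $\Phi:\F^d\times\F^d\to\F^d$ and vectors $W^{xz}$ by
\begin{align*}
\Phi(u,v)[\sigma]&=\sum_{\substack{(i,j,k)\in T\\ \slot(c_{ik})=\sigma}}u[\slot(a_{ij})]\;v[\slot(b_{jk})],\\
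W^{xz}&=\sum_{y\in[q]}\Phi(U^{xy},V^{yz}).
\end{align*}
The map $\Phi$ does not depend on $x,y,z$. For every triple $(x,y,z)$ it attempts all the terms of $T$. The next lemma says that the false attempts do no harm.

\begin{lemma}\label{lem:isolate}
If an entry of $C$ used by $T$ has cell $(x,z)$ and slot $\sigma$, then $W^{xz}[\sigma]$ is exactly the contribution of $T$ to that entry.
\end{lemma}
\begin{proof}
Call the entry $c_{i''k'}$. A summand of $W^{xz}[\sigma]$ is given by some $y\in[q]$ and a term $(i,j,k)\in T$ with $\slot(c_{ik})=\sigma$. It vanishes if it reads an empty coordinate. Otherwise it reads an entry $a_{i'j''}$ with cell $(x,y)$ and the slot of $a_{ij}$, and an entry $b_{j'k''}$ with cell $(y,z)$ and the slot of $b_{jk}$. From the table,
\[
\begin{array}{lll}
\lft(i')=\lft(i),\quad&\rgt(i'')=\rgt(i),\quad&\pos(i')=x=\pos(i''),\\
\lft(j')=\lft(j),&\rgt(j'')=\rgt(j),&\pos(j')=y=\pos(j''),\\
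\lft(k')=\lft(k),&\rgt(k'')=\rgt(k),&\pos(k')=z=\pos(k'').
\end{array}
\]
Lemma~\ref{lem:label}, applied to each line, gives $(x,y,z)=(\pos(i),\pos(j),\pos(k))$. So $a_{i'j''}$, $b_{j'k''}$ and $c_{i''k'}$ have the same cells and slots as $a_{ij}$, $b_{jk}$ and $c_{ik}$, and therefore they are these entries. The summand is thus a true term of the entry in question. Conversely, each term $(i,j,k)\in T$ of this entry appears exactly once, namely for $y=\pos(j)$.\qed
\end{proof}

\subsection{Evaluating Packed Blocks}

Put $R=R(p,q)$. By the definition of rank, there are scalars $\alpha^\ell_{xy},\beta^\ell_{yz},\gamma^\ell_{xz}$ for which
\[
\sum_y u_{xy}v_{yz}=\sum_{\ell=1}^{R}\gamma^\ell_{xz}\Bigl(\sum_{x',y'}\alpha^\ell_{x'y'}u_{x'y'}\Bigr)\Bigl(\sum_{y',z'}\beta^\ell_{y'z'}v_{y'z'}\Bigr)
\]
holds coefficient by coefficient, for all $x$ and $z$. It therefore remains true when multiplication is replaced by any bilinear map. In particular,
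\begin{equation}\label{eq:fast}
W^{xz}=\sum_{\ell=1}^{R}\gamma^\ell_{xz}\,\Phi(U_\ell,V_\ell),\quad
U_\ell=\sum_{x,y}\alpha^\ell_{xy}U^{xy},\quad
V_\ell=\sum_{y,z}\beta^\ell_{yz}V^{yz}.
\end{equation}

We evaluate \eqref{eq:fast} with a team of $pq$ processors. Each member is responsible for at most $2d/(pq)$ slots of each matrix. For a slot of $A$ or $B$ it stores the $pq$ values in that slot. For a slot of $C$ it stores $p^2$ accumulators. This takes $O(d)$ memory.

The indices $\ell$ are handled $pq$ at a time, one by each member. In one round, every member computes its coordinates of each current $U_\ell$ and $V_\ell$, and sends them to the member handling $\ell$. That member computes $\Phi(U_\ell,V_\ell)$. In the next round it returns each coordinate to the member responsible for the slot, who updates the accumulators. Everyone sends and receives $O(d)$ words per round. After $O(R/(pq))$ rounds the team has all the vectors $W^{xz}$. By Lemma~\ref{lem:isolate}, these contain the partial sums of the packed block.

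We run $\lfloor n/(pq)\rfloor$ teams at once, on disjoint sets of terms. An entry is used by at most $d$ terms, so it is needed by at most $d$ teams, and by one member of each. Hence Lemma~\ref{lem:route} loads the inputs and delivers the partial sums in $O(1)$ further rounds. Since a block consists of $d^{o(1)}$ packed blocks, we have proved the following.

\begin{lemma}\label{lem:block}
Any $N$ pairwise disjoint $(p,q)$-blocks can be processed in
\[
d^{o(1)}\,R(p,q)\Bigl(\frac Nn+\frac1{pq}\Bigr)
\]
rounds.
\end{lemma}

\section{Sparse Matrix Multiplication}

\paragraph{Processing few terms:}
If each processor takes $d$ terms, Lemma~\ref{lem:route} lets us process $nd$ terms in $O(1)$ rounds. So any $ndt$ terms, where $t\ge1$, can be processed in $O(t)$ rounds. We use blocks to bring the number of terms down to the point where this is affordable.

\subsection{Finding a Block with Many Terms}

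\begin{lemma}\label{lem:find}
Let $p,q,r$ be positive integers with $2\le p\le q$, $pq\le d$ and $r^2\le dp/q$. Let $T$ be a set of $ndt$ terms, where $t\ge p^2$. Then $T$ contains
\begin{enumerate}[(a)]
\item a $(p,q)$-block with $\tOm(p^3q\,t)$ terms, or
\item an $(r,r)$-block with $\tOm(r^4\,t)$ terms.
\end{enumerate}
If $p=q$, then (a) holds.
\end{lemma}
\begin{proof}
We first make the entries of $C$ regular. For some power of two $u$, the entries of $C$ with at least $u$ and fewer than $2u$ terms in $T$ account for an $\Omega(1/\log d)$ fraction of $T$. Keep exactly $u$ terms of each such entry. This gives $T'\subseteq T$ with $|T'|=ndt'$, where $t'=\tOm(t)$. As $C$ has at most $nd$ entries, $u\ge t'$.

For a middle index $j$, let $I_j$ be the set of $i$ for which $a_{ij}$ is an entry, and let $K_j$ be the set of $k$ for which $b_{jk}$ is an entry. Put
\[
L_j=\{(i,k):(i,j,k)\in T'\}\subseteq I_j\times K_j .
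\]
Every pair $(i,k)$ lies in either $0$ or $u$ of these sets. Summing over ordered pairs of middle indices, equal ones included, we get
\begin{equation}\label{eq:overlap}
\sum_{j,h}|L_j\cap L_h|=ndt'u .
\end{equation}
Call $(j,h)$ \emph{light} if both $|I_j\cap I_h|$ and $|K_j\cap K_h|$ are at most $dp/q$. When $p=q$, every pair is light.

\medskip\noindent\emph{Case 1: light pairs contribute at least half of \eqref{eq:overlap}.}
Cut each $L_h$ into as few pieces as possible of size at most $dp^2$. In total there are at most $n+nt'/p^2\le 2nt/p^2$ pieces. For a piece $Q$ of $L_h$, let
\[
T_Q=\{(i,j,k)\in T':(i,k)\in Q\text{ and }(j,h)\text{ is light}\}.
\]
The sizes of these sets sum to at least $ndt'u/2$. Hence some piece has
\[
|T_Q|\ge \frac{dp^2t'u}{4t}=\tOm(dp^2t).
\]
The entries of $A$ used by $T_Q$ lie in the rows $I_h$, and those of $B$ lie in the columns $K_h$. So there are at most $2d^2$ of them altogether. By lightness, each middle index has at most $dp/q$ of them in each matrix.

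Greedily divide the middle indices into $O(d/(pq))$ groups, each with at most $dpq$ of these entries. This is possible because one index has at most $2d\le dpq$. The terms of $T_Q$ in each group form a $(p,q)$-block, and one of these blocks has $\tOm(p^3q\,t)$ terms.

\medskip\noindent\emph{Case 2: light pairs contribute less than half of \eqref{eq:overlap}.}
Rows and columns play symmetric roles. So we may assume that the pairs with $|I_j\cap I_h|>dp/q\ge r^2$ contribute at least a quarter.

For a row index $i_0$, let $J(i_0)=\{j:i_0\in I_j\}$, a set of size at most $d$. For an entry $e=(i,k)$ of $C$, let $m(i_0,e)$ be the number of $j\in J(i_0)$ with $e\in L_j$. Then $m(i_0,e)\le u$, and
\begin{align*}
\sum_{i_0,e}m(i_0,e)^2&=\sum_{j,h}|I_j\cap I_h|\,|L_j\cap L_h|\ \ge\ \frac{r^2ndt'u}{4},\\
\sum_{i_0,e}m(i_0,e)&=\sum_j|I_j|\,|L_j|\ \le\ nd^2t'.
\end{align*}
Set $\mu=r^2u/(8d)$. By the second line, the values $m(i_0,e)\le\mu$ contribute at most $r^2ndt'u/8$ to the first. Hence there is an $i_0$ with
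\[
\sum_{e:\ m(i_0,e)>\mu}m(i_0,e)^2\ \ge\ \frac{r^2dt'u}{8}.
\]
Divide these values into $O(\log d)$ dyadic ranges. We obtain a number $m$ with $\max(\mu,1)\le m\le u$, and a set $Q$ of entries with $m\le m(i_0,e)<2m$, such that
\[
|Q|=\tOm\Bigl(\frac{r^2dt'u}{m^2}\Bigr).
\]
Since $t'\le u$ and $m\le u$, we can keep this bound and discard entries until also $|Q|\le r^2du^2/m^2$.

Consider the terms of $T'$ with $j\in J(i_0)$ and $(i,k)\in Q$. There are at least $m|Q|$ and at most $d^3$ of them, and they use at most $d^2$ entries of each of $A$ and $B$. Independently keep each row and column index with probability $\alpha=m/u$, and each middle index with probability $\beta=\mu/m$. The expected number of surviving terms is at least
\[
\alpha^2\beta\, m|Q|=\frac{\mu m^2|Q|}{u^2}=\tOm(r^4t).
\]
We have $\alpha\beta d^2=dr^2/8$ and $\alpha^2|Q|\le dr^2$, and all degrees are at most $d$. By Lemma~\ref{lem:sample}, each of the three matrices keeps $\tO(dr^2)$ entries, except with probability $3d^{-10}$. This exceptional event contributes at most $3d^{-7}$ to the expectation above. So some outcome has $\tOm(r^4t)$ terms on $\tO(dr^2)$ entries.

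Divide the surviving entries of each matrix into $\tO(1)$ groups of size at most $dr^2$. The triple of groups with the most terms gives the block in (b).\qed
\end{proof}

\subsection{Final Computation of Terms}

Fix $p,q,r$ as in Lemma~\ref{lem:find}. Start with all the terms. As long as at least $ndp^2$ remain, remove a block given by the lemma. This procedure depends only on the patterns, so it needs no communication.

A block of type (a) removes an $\tOm(p^3q/(nd))$ fraction of the remaining terms. A block of type (b) removes an $\tOm(r^4/(nd))$ fraction. Until the last step, the number of remaining terms stays between $nd$ and $nd^2$, so the fractions removed before that step sum to at most $\ln d$. Also, $p^3q$ and $r^4$ are at most $d^2\le nd$. We therefore remove $\tO(nd/(p^3q))$ blocks of type (a) and $\tO(nd/r^4)$ blocks of type (b).

We process the blocks by Lemma~\ref{lem:block}, and the leftover terms directly. As $p^2\le d$ and $r^2\le d$, the second summand in Lemma~\ref{lem:block} is absorbed by our bound on the first. The total number of rounds is
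\begin{equation}\label{eq:total}
O(p^2)\;+\;d^{1+o(1)}\,\frac{R(p,q)}{p^3q}\;+\;d^{1+o(1)}\,\frac{R(r,r)}{r^4},
\end{equation}
and the last summand is absent when $p=q$.

\paragraph{Square blocks:}
Take $p=q=\lfloor d^{1/(6-\omega)}\rfloor$ and $r=1$. Since $R(p,p)=p^{\omega+o(1)}$, the bound \eqref{eq:total} becomes
\[
O(p^2)+d^{1+o(1)}p^{\omega-4}=d^{2/(6-\omega)+o(1)}.
\]
The packing uses no subtraction, and the schoolbook algorithm with $p^3$ products has only the coefficients $0$ and $1$. So the same argument, with $3$ in place of $\omega$, applies to any semiring. This gives our first theorem.

\begin{theorem}\label{thm:omega}
Let $\varepsilon>0$. In the supported MPC model with $n$ processors and $O(d)$ memory per processor, a $d$-sparse set of entries of the product of two $d$-sparse $n\times n$ matrices can be computed in $O(d^{2/(6-\omega)+\varepsilon})$ rounds over a field with exponent $\omega$. Over any semiring it can be computed in $O(d^{2/3+\varepsilon})$ rounds.
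\end{theorem}

\paragraph{Rectangular blocks:}
Let $\omega(a,b,c)$ be the exponent of the rank of multiplying an $N^a\times N^b$ matrix by an $N^b\times N^c$ matrix. It is symmetric in its arguments. Following the proof of $\omega\le9/4$ in~\cite{OpenAI26}, Amanov, van den Berg and Zuiddam~\cite[Theorem~1.2]{ABZ26} show that over every field
\[
\omega(a,b,c)\le\frac{(ab+bc+ca)^2}{4abc}\qquad\text{if } a\ge b\ge c>0\text{ and }c(a+b)>ab .
\]
For $0<x\le y$ this reads
\begin{equation}\label{eq:rect}
\omega(x,y,x)\le x+y+\frac{x^2}{4y}.
\end{equation}
Choose
\[
p=\lfloor d^{0.256}\rfloor,\qquad r=\lfloor d^{0.279}\rfloor,\qquad q=\lfloor dp/r^2\rfloor=\Theta(d^{0.698}).
\]
Then $p\le q$, $pq=\Theta(d^{0.954})\le d$ and $r^2\le dp/q$, as required. The first summand of \eqref{eq:total} is $O(d^{0.512})$. By \eqref{eq:rect}, the exponents of the other two are, up to $o(1)$, at most
\[
1-2(0.256)+\frac{0.256^2}{4(0.698)}<0.5115
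\qquad\text{and}\qquad
1-\tfrac74(0.279)<0.5118 .
\]
This proves our main result.

\begin{theorem}\label{thm:main}
Over every field, a $d$-sparse set of entries of the product of two $d$-sparse $n\times n$ matrices can be computed deterministically in $O(d^{0.512})$ rounds, in the supported MPC model with $n$ processors and $O(d)$ memory per processor.
\end{theorem}

The algorithms of Theorems~\ref{thm:omega} and~\ref{thm:main} are partition algorithms. A packed block has at most $d^3$ terms, uses $O(dpq)$ entries, and occupies $pq$ processors. A batch of leftover terms uses $O(d)$ entries and occupies one processor.

\section{Lower Bound for Partition Algorithms}

We exhibit a pattern with at least $nd^{3/2}$ terms in which every small set of terms uses at least as many entries as it has terms.

Let $\ell$ be a prime power and put $d=\ell^2+\ell+1$. Let $\mathcal B$ be the affine building of $\mathrm{PGL}_3(\F_\ell((x)))$. We use the following standard facts; see~\cite{CS98,LSV05}.
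\begin{enumerate}[(i)]
\item $\mathcal B$ is a contractible two-dimensional simplicial complex, and its two-dimensional faces are exactly the triangles of its graph.
\item Its vertices have three types, and adjacent vertices have different types. A vertex has $d$ neighbours of each other type, and an edge lies in $\ell+1$ triangles.
\item Some finitely generated subgroup $\Gamma$ of $\mathrm{PGL}_3(\F_\ell((x)))$ acts simply transitively on the vertices, permuting the three types.
\end{enumerate}

Let $g=g(d)$ be the size bound of a partition algorithm. A finitely generated linear group is residually finite, by Mal'cev's theorem. Only finitely many elements of $\Gamma$ move a fixed base vertex by distance at most $4g+4$. So $\Gamma$ has a type-preserving normal subgroup $\Gamma'$ of finite index that contains none of these elements except the identity. By normality and transitivity, every other element of $\Gamma'$ moves every vertex by more than $4g+4$.

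The quotient of the graph of $\mathcal B$ by $\Gamma'$ is a finite tripartite graph. Each of its balls of radius $g+1$ is isomorphic to a ball in $\mathcal B$. By regularity its three parts have the same size $n$, and the bipartite graphs between the parts are $d$-sparse. We take these as the three patterns. Entries are then edges and terms are triangles, so the number of terms is $nd(\ell+1)\ge nd^{3/2}$.

Consider a set of at most $g$ triangles that is connected through shared vertices. It lies in a ball of radius $g$, so it has an isomorphic copy in $\mathcal B$. A contractible two-dimensional complex has no nonzero $2$-cycle. Hence the boundaries of these triangles are linearly independent vectors in the space spanned by their edges, and there are at least as many edges as triangles. Summing over components gives the same conclusion for every set of at most $g$ triangles.

The sets of any partition therefore use at least $nd^{3/2}$ entries in total, counted with multiplicity. They occupy $\Omega(n\sqrt d)$ processor-rounds, and only $n$ processors are available in each round.

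\begin{theorem}\label{thm:lower}
Let $g$ be any function, and let $d=\ell^2+\ell+1$ for a prime power $\ell$. There is an $n$, depending on $d$ and $g(d)$, and there are three $d$-sparse $n\times n$ patterns on which every partition algorithm with size bound $g$ takes $\Omega(\sqrt d)$ rounds.
\end{theorem}

\begin{thebibliography}{99}

\bibitem{ABZ26}
Amanov, A., van den Berg, M., Zuiddam, J.: Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054 (2026)

\bibitem{Beh46}
Behrend, F.A.: On sets of integers which contain no three terms in arithmetical progression. Proc. Natl. Acad. Sci. USA \textbf{32}, 331--332 (1946)

\bibitem{CS98}
Cartwright, D.I., Steger, T.: A family of $\tilde A_n$-groups. Israel J. Math. \textbf{103}, 125--140 (1998)

\bibitem{CKKLPS19}
Censor-Hillel, K., Kaski, P., Korhonen, J.H., Lenzen, C., Paz, A., Suomela, J.: Algebraic methods in the congested clique. Distributed Computing \textbf{32}(6), 461--478 (2019)

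\bibitem{CW90}
Coppersmith, D., Winograd, S.: Matrix multiplication via arithmetic progressions. J. Symbolic Comput. \textbf{9}(3), 251--280 (1990)

\bibitem{GHKSS22}
Gupta, C., Hirvonen, J., Korhonen, J.H., Studen\'y, J., Suomela, J.: Sparse matrix multiplication in the low-bandwidth model. In: SPAA 2022, pp. 435--444

\bibitem{GKSSV25}
Gupta, C., Korhonen, J.H., Studen\'y, J., Suomela, J., Vahidi, H.: Low-bandwidth matrix multiplication: faster algorithms and more general forms of sparsity. In: SIROCCO 2025, pp. 333--349

\bibitem{GSV26}
Gupta, C., Suomela, J., Vahidi, H.: Sparse matrix multiplication exponent 1.5 in the low-bandwidth model. arXiv:2611.15201 (2026)

\bibitem{JDCG25}
Joshi, L., Deshmukh, A., Chhabra, A., Gupta, C.: Matrix multiplication in the MPC model. arXiv:2505.19137 (2025)

\bibitem{KSV10}
Karloff, H., Suri, S., Vassilvitskii, S.: A model of computation for MapReduce. In: SODA 2010, pp. 938--948

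\bibitem{LM07}
Lubotzky, A., Meshulam, R.: A Moore bound for simplicial complexes. Bull. London Math. Soc. \textbf{39}(3), 353--358 (2007)

\bibitem{LSV05}
Lubotzky, A., Samuels, B., Vishne, U.: Explicit constructions of Ramanujan complexes of type $\tilde A_d$. European J. Combin. \textbf{26}(6), 965--993 (2005)

\bibitem{OpenAI26}
OpenAI: An upper bound of $9/4$ for the matrix multiplication exponent. Preprint, github.com/openai/math (2026)

\bibitem{RS78}
Ruzsa, I.Z., Szemer\'edi, E.: Triple systems with no six points carrying three triangles. In: Combinatorics (Keszthely, 1976), Colloq. Math. Soc. J\'anos Bolyai, vol. 18, pp. 939--945 (1978)

\bibitem{Str87}
Strassen, V.: Relative bilinear complexity and matrix multiplication. J. Reine Angew. Math. \textbf{375/376}, 406--443 (1987)

\end{thebibliography}
\end{document}
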